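\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Cn}{\widehat{C}_n}
\newcommand{\CN}{\overline{C}_N}
\newcommand{\ph}{\widehat{p}_{n,N}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\begin{center}
{\Large Strong Coverage and Containment under Weak Supervision}

\vspace{.3cm}
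Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Cauchois, Gupta, Ali and Duchi proved that a confidence set built from $n$ weakly labeled examples can cover the true label with distribution-free probability $1-\alpha$ only if it includes each candidate label, taken one at a time, with about that probability. We strengthen their theorem to all candidates at once. Every such procedure yields a procedure on $N\ge n$ examples that has exactly the same inclusion probabilities, hence the same expected size, and contains the entire candidate set with probability at least $1-\alpha-\min\{n^2/N,\sqrt{n\log L/(2N)}\}$. Here $L\le\infty$ bounds the number of candidates. For fixed $\alpha$ this rate is optimal for all $n$, $N$ and $L$, and for $L=\infty$ we find the worst case exactly. The extra data are needed even if only the expected size must be preserved: covering the label can take fewer examples than containing the candidates by a factor of order $\min\{n,\log L\}$, and we determine the leading constant when $1\ll\log L\ll n$. The same factor separates i.i.d.-valid procedures from all conformal ones.
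\end{abstract}

\section{Introduction}

Suppose an annotator, asked for the label of an example, replies with a short list, an interval, or the top few entries of a ranking. In place of a pair $(X,Y)\in\cX\times\cY$ we then see $(X,W)$, where the weak set $W\subset\cY$ is known only to contain $Y$. From $n$ such observations we would like a confidence set mapping $\Cn$ satisfying
\begin{equation}\label{eq:strong}
\P\big[Y_{n+1}\in\Cn(X_{n+1})\big]\ge1-\alpha
\end{equation}
for every distribution of the data. The usual way to obtain this \emph{strong coverage} is to aim for \emph{containment},
\begin{equation}\label{eq:contain}
\P\big[W_{n+1}\subset\Cn(X_{n+1})\big]\ge1-\alpha,
\end{equation}
which involves only observable quantities but can require very large sets.

Cauchois et al.~\cite[Theorem 1]{CGAD} show that something resembling~\eqref{eq:contain} is unavoidable. Let $p_n(x,y):=\P(y\in\Cn(x))$, where the probability is over the sample and any randomization. Their theorem says that distribution-free strong coverage implies
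\begin{equation}\label{eq:old}
\E\Big[\inf_{y\in W}p_n(X,y)\Big]\ge1-\alpha .
\end{equation}
This averages over the sample \emph{before} choosing the worst label. It therefore allows every realized confidence set to miss part of $W$, and the size bound it gives at a distribution $P$ is no larger than the size available to an oracle who knows $P$. Cauchois et al.\ obtain containment only for the deterministic part of a large-sample limit of $\Cn$, assuming such a limit exists. They regard~\eqref{eq:old} as unimprovable in general, because of the procedure that keeps each label independently with probability $1-\alpha$.

That procedure, however, has the same inclusion probabilities as the one that returns all of $\cY$ with probability $1-\alpha$ and nothing otherwise, and the latter satisfies~\eqref{eq:contain}. This raises two questions: (i) does every procedure with strong coverage pay the full price of containment in expected size, already in finite samples, and (ii) how many observations does it take to turn the one guarantee into the other?

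Section~\ref{sec:main} answers question (i) by moving the infimum in~\eqref{eq:old} inside the expectation over a finite sample of size $N$. The resulting inequality holds for arbitrary label spaces and has~\eqref{eq:old} as its limit when $N\to\infty$. It gives size lower bounds that can exceed those of~\eqref{eq:old} by an unbounded factor. Section~\ref{sec:sharp} answers question (ii): with weak sets of at most $L$ labels, order $n\min\{n,\log L\}$ observations are sufficient and, in the worst case, necessary. The longer proofs are in the appendix.

\subsection{Related Work}

The methods closest to our setting obtain strong coverage through containment. Javanmardi et al.~\cite{JSHH} calibrate on the largest score in each weak set; their less conservative variants need further assumptions. Liu, de Paula and Tamer~\cite{LPT} show for interval data that the worst-case coverage of a fixed set equals its containment probability, and they estimate the smallest such set consistently. Gollapudi et al.~\cite{GKMV} give efficient algorithms with size guarantees for containing a random subset of a finite ground set. The equivalences in~\cite{CGAD,LPT} concern fixed or limiting sets. We know of no earlier finite-sample comparison of~\eqref{eq:strong} and~\eqref{eq:contain} that applies to all procedures.

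Our results also bear on whether conformal methods lose anything by using only exchangeability. With full labels, Vovk~\cite{Vovk} shows that procedures exploiting the i.i.d.\ assumption can make only limited gains. Corollary~\ref{cor:conformal} shows that with weak labels the gain in sample size can be quadratic.

Subsampling has been used to convert guarantees against oblivious adversaries into guarantees against adaptive ones~\cite{BLMT,BV}. Those adversaries corrupt the sample, and the cost of subsampling must grow with the number of available corruptions~\cite{BV}. Ours only chooses the test label, and one of our bounds does not depend on the number of choices. Blanc and Valiant~\cite{BV} also prove a nearly quadratic separation for estimating the size of a support, which is the closest precedent we know for Theorem~\ref{thm:separation}.

We borrow several tools. Part (a) of Theorem~\ref{thm:main} combines the adversarial choice of label from~\cite{CGAD} with the classical comparison of sampling with and without replacement~\cite{Freedman}. Part (b) is a selection-bias bound for U-statistics of a familiar type~\cite{Hoeffding,RZ,Blanc,GVW}. The common random threshold is the coupling behind the Lov\'asz extension~\cite{Lovasz}, and Proposition~\ref{prop:optimal} rests on Halmos's uniqueness argument~\cite{Halmos}. Our lower bounds use collision testing~\cite{GR} and the mixing property of Hadamard matrices~\cite{CG}.

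\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $Z_i=(X_i,W_i)$, and $(X,Y,W)$ denotes a test point independent of the sample. Logarithms are natural unless marked, and $\kl(\beta\|\alpha)=\beta\log\frac\beta\alpha+(1-\beta)\log\frac{1-\beta}{1-\alpha}$. The level $\alpha$ lies in $(0,1)$. We assume throughout that inclusion probabilities, and their infima over weak sets, are measurable. All our counterexamples use finite spaces.

\section{From strong coverage to containment}\label{sec:main}

\subsection{A finite-sample containment theorem}

We work in the model of~\cite{CGAD}.

\begin{definition}
A distribution $P$ of $(X,Y,W)$ is \emph{consistent} if $P(Y\in W)=1$. An \emph{$n$-sample procedure} is a possibly randomized map from $Z_1,\dots,Z_n$ and $x\in\cX$ to a subset of $\cY$. It is \emph{strongly valid} if~\eqref{eq:strong} holds for i.i.d.\ data from every consistent $P$.
\end{definition}

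Given $N\ge n$ observations, Algorithm~\ref{alg:main} estimates $p_n$ by running $\Cn$ on subsamples, and then applies one random threshold to all labels.

\begin{algorithm}[h]
\caption{Subsampling with a common threshold}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} an $n$-sample procedure $\Cn$; observations $Z_1,\dots,Z_N$, where $N\ge n$
\STATE Let $I$ be a uniformly random ordered $n$-tuple of distinct elements of $[N]$, and set
\[
\ph(x,y):=\P\big(y\in\Cn(x)\text{ when }\Cn\text{ is run on }Z_I\ \big|\ Z_1,\dots,Z_N\big).
\]
\STATE Draw an independent $U\sim\mathrm{Uni}[0,1]$.
\STATE \textbf{Return:} $\CN(x):=\{y\in\cY\mid\ph(x,y)\ge U\}$.
\end{algorithmic}
\end{algorithm}

Since $Z_I$ is itself an i.i.d.\ sample of size $n$,
\begin{equation}\label{eq:same}
\P\big(y\in\CN(x)\big)=\E\,\ph(x,y)=p_n(x,y)\qquad\text{for all }x,\ y\text{ and }P.
\end{equation}
Thus $\CN$ and $\Cn$ have the same expected size under every distribution. The probability that $\CN$ fails to contain the weak set is
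\[
\beta_N:=\P\big(W\not\subset\CN(X)\big)=1-\E\Big[\inf_{y\in W}\ph(X,y)\Big],
\]
where the worst label may now depend on the sample. Let
\[
\pi_{n,N}:=\prod_{j=1}^n\Big(1-\frac j{N+1}\Big).
\]
Appendix~\ref{app:main} proves our main result.

\begin{theorem}\label{thm:main}
Let $\Cn$ be strongly valid, let $P$ be consistent, and let $N\ge n$. Then
\begin{itemize}
\item[(a)] $\beta_N\le\alpha/\pi_{n,N}$;
\item[(b)] either $\beta_N\le\alpha$ or $\kl(\beta_N\|\alpha)\le\frac nN\,\E\log|W|$.
\end{itemize}
In particular,
\begin{equation}\label{eq:new}
\E\Big[\inf_{y\in W}\ph(X,y)\Big]\ge1-\alpha-\epsilon_N,\qquad
\epsilon_N:=\min\Bigg\{\frac{n^2}N,\ \sqrt{\frac{n\,\E\log|W|}{2N}}\Bigg\}.
\end{equation}
\end{theorem}

By Jensen's inequality, the left side of~\eqref{eq:new} is at most the left side of~\eqref{eq:old}, so letting $N\to\infty$ recovers the theorem of Cauchois et al. Their example shows that $\Cn$ itself need not contain $W$. Theorem~\ref{thm:main} says that it is nevertheless exactly as large, on average, as a set that contains $W$ with probability $1-\alpha-\epsilon$ and is computed from $\lceil n^2/\epsilon\rceil$ observations, whatever the size of $W$.

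Every size lower bound for containment therefore transfers to strong coverage. The next corollary does this for labels that the sample has not revealed. For a permutation $\sigma$ of $\cY$, let $P^\sigma$ be the law of $(X,\sigma(Y),\sigma(W))$.

\begin{corollary}\label{cor:size}
Let $|\cY|=K<\infty$, and let $P$ be consistent with $W\subset S$ almost surely, where $S\subsetneq\cY$. Put $\omega_N:=P(W_{N+1}\not\subset W_1\cup\dots\cup W_N)$. For every strongly valid $\Cn$ there is a permutation $\sigma$ such that
\[
\E_{P^\sigma}\big|\Cn(X)\big|\ge(K-|S|)\,\sup_{N\ge n}\,(\omega_N-\alpha-\epsilon_N).
\]
\end{corollary}

\begin{proof}
Draw $N+1$ observations from $P$ and an independent uniform $\sigma$, and run $\CN$ on the relabeled data. Let $V=W_1\cup\dots\cup W_N$. With probability $\omega_N$ there is a label $y\in W_{N+1}\setminus V$. Given the original data, $U$, and the restriction of $\sigma$ to $V$, the set $\CN(X_{N+1})$ is fixed, while $\sigma(y)$ is uniform on at least $K-|S|$ labels. Theorem~\ref{thm:main} then gives
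\[
1-\alpha-\epsilon_N\le1-\omega_N+\frac{\E|\CN(X_{N+1})|}{K-|S|}.
\]
By~\eqref{eq:same}, the claimed bound holds on average over $\sigma$, and hence for some $\sigma$.
\end{proof}

For example, let $Y$ be constant, and let $W$ consist of $Y$ and a uniformly random subset of $s$ other fixed labels. Then $\omega_N=1-(1-2^{-N-1})^s$. Fix $n\ge\log_2(1/\alpha)$, and let $s\to\infty$ with $s=o(K)$. The union $W_1\cup\dots\cup W_n$ satisfies~\eqref{eq:old} at every $P^\sigma$, so at these distributions~\eqref{eq:old} cannot give a size bound above $s+1=o(K)$. Corollary~\ref{cor:size} with $N=\lfloor\frac12\log_2s\rfloor$ gives $(1-\alpha-o(1))K$, which is asymptotically the size of the procedure that ignores the data.

\paragraph{An aside: continuous responses.}
Part (a) places no restriction on $\cY$, and its proof uses validity only for distributions supported on finitely many of the observed weak sets. It therefore applies when $\cY=\mathbb R$ and $\Cn$ is valid only for interval-valued $W$. By~\eqref{eq:same} and Fubini's theorem, $\CN$ then has the same expected length as $\Cn$, and it contains the whole test interval with probability at least $1-\alpha-n^2/N$.

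\subsection{Optimality of the conversion}

Algorithm~\ref{alg:main} is the best conversion that preserves inclusion probabilities, for each procedure and each distribution.

\begin{proposition}\label{prop:optimal}
Let $C$ be an $N$-sample procedure with $\P(y\in C(x))=p_n(x,y)$ for all $x$, $y$ and consistent $P$. Then $\P(W\not\subset C(X))\ge\beta_N$ for every consistent $P$.
\end{proposition}

\begin{proof}
Let $q(x,y)$ be the probability that $y\in C(x)$ given the sample, and let $\bar q$ be its average over all orderings of the sample. For fixed $(x,y)$, the symmetric function $g=\bar q-\ph$ of the sample has mean zero under every distribution $\sum_{i=1}^Nt_i\delta_{z_i}$. This mean is a homogeneous polynomial in $t$ that vanishes on the simplex, so its coefficients vanish. The coefficient of $t_1\cdots t_N$ is $N!\,g(z_1,\dots,z_N)$, whence $\bar q=\ph$. Exchangeability and Jensen's inequality now give
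\[
\P(W\subset C(X))\le\E\inf_{y\in W}q(X,y)\le\E\inf_{y\in W}\bar q(X,y)=1-\beta_N.\qedhere
\]
\end{proof}

\section{The sample cost of containment}\label{sec:sharp}

We first show that the bounds of Theorem~\ref{thm:main} are sharp. We then show that the larger sample is needed even by procedures that match only the expected size of $\Cn$.

\subsection{Sharpness of the containment bounds}

For $L\in\{2,3,\dots,\infty\}$, let $\Delta_\alpha(n,N,L)$ be the supremum of $\beta_N-\alpha$ over all spaces $\cX$ and $\cY$, all strongly valid $n$-sample procedures, and all consistent $P$ with $|W|\le L$ almost surely. By Proposition~\ref{prop:optimal}, this is the worst-case loss of the best conversion that preserves inclusion probabilities. Appendix~\ref{app:rate} proves the following.

\begin{theorem}\label{thm:rate}
Let $1\le n\le N$.
\begin{itemize}
\item[(a)] $\alpha+\Delta_\alpha(n,N,\infty)=\min\{1,\alpha/\pi_{n,N}\}$.
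\item[(b)] There is a universal constant $c_0>0$ such that for every integer $L\ge2$,
\[
c_0\min\{\alpha,1-\alpha\}\,\rho\le\Delta_\alpha(n,N,L)\le\rho,\qquad
\rho:=\min\Bigg\{1,\ \sqrt{\frac{n\log L}N},\ \frac{n^2}N\Bigg\}.
\]
\end{itemize}
\end{theorem}

The lower bounds require procedures that are sensitive to the sample and yet remain valid under \emph{every} distribution. In our constructions, any distribution that exploits this sensitivity must produce repeated covariate values, and the procedure includes more labels when it sees repeats.

\subsection{A separation in expected size}

The next theorem, proved in Appendix~\ref{app:separation}, places no restriction on the competing procedure.

\begin{theorem}\label{thm:separation}
For $\alpha,\delta\in(0,1)$ there are $c>0$ and $L_0<\infty$ with the following property. Suppose the positive integers $n,N,L$ satisfy $L\ge L_0$ and
\begin{equation}\label{eq:range}
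n\le N\le\min\Big\{(1-\delta)\frac{n\log L}{\log(1/\alpha)},\ cn^2\Big\}.
\end{equation}
Then there are finite spaces $\cX$ and $\cY$, a strongly valid $\Cn$, and a family $\cP$ of consistent distributions with $|W|\le L$, such that
\begin{itemize}
\item[(a)] $\E_P|\Cn(X)|\le\delta|\cY|$ for every $P\in\cP$;
\item[(b)] for every $N$-sample procedure $C$, some $P\in\cP$ satisfies
\[
\E_P|C(X)|\ge\big(\P(W\subset C(X))-\delta\big)\,|\cY|.
\]
\end{itemize}
\end{theorem}

In these problems $n$ observations suffice to discard almost all labels and retain strong coverage. With $N$ observations, no procedure contains $W$ appreciably more efficiently than a random choice between $\cY$ and the empty set. Together with Theorem~\ref{thm:main}, this identifies the sample cost of containment as order $n\min\{n,\log L\}$.

The constant $1/\log(1/\alpha)$ in~\eqref{eq:range} is exact. Let $L\to\infty$ with $\log L=o(n)$, and let $N\sim\kappa\,n\log L/\log(1/\alpha)$. If $\kappa<1$, Theorem~\ref{thm:separation} applies with arbitrarily small $\delta$. Any procedure whose expected size on $\cP$ is at most that of $\Cn$ then has worst-case containment probability $o(1)$. If $\kappa>1$, Theorem~\ref{thm:main}(b) keeps the containment probability of $\CN$ bounded away from zero, because $\kl(1\|\alpha)=\log(1/\alpha)$.

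The separation also limits conformal methods that aim only at the true label. Call an $N$-sample procedure \emph{exchangeably valid} if it covers $Y_{N+1}$ with probability at least $1-\alpha$ for every exchangeable sequence of $N+1$ triples with $Y_i\in W_i$.

\begin{corollary}\label{cor:conformal}
In the setting of Theorem~\ref{thm:separation}, every exchangeably valid $N$-sample procedure $C$ has $\E_P|C(X)|\ge(1-\alpha-\delta)|\cY|$ for some $P\in\cP$.
\end{corollary}

\begin{proof}
Apply Algorithm~\ref{alg:main} to $C$, with subsamples of the full size $N$. In the proof of Theorem~\ref{thm:main}(a), replace the i.i.d.\ indices by a uniformly random permutation of $[N+1]$. The resulting triples are exchangeable, so~\eqref{eq:pointwise} holds with $1$ in place of $\pi_{n,N}$. Hence the converted procedure contains $W$ with probability at least $1-\alpha$. It has the same expected size as $C$, and Theorem~\ref{thm:separation}(b) applies to it.
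\end{proof}

\section{Discussion}

Without assumptions on how weak labels arise, aiming at the true label in place of the whole weak set can save observations, by a factor of order at most $\min\{n,\log L\}$ for a fixed loss of coverage. Once those observations are supplied, it saves nothing in expected size. The factor is small for short candidate lists. It can be large when weak sets are exponentially large, as they are in ranking and matching.

Two questions remain. Theorem~\ref{thm:rate} gives the full rate for conversions that preserve inclusion probabilities. For conversions that preserve only expected size, we have located the threshold for a constant loss of coverage, but the loss might decay faster beyond it. Also, the problems in Theorem~\ref{thm:separation} are constructed for the purpose, and we do not know whether a comparable gap occurs for natural feedback such as partial rankings.

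\appendix

\section{Proofs of the theorems}

We describe a procedure by its \emph{exclusion kernel} $m(x,y;z_1,\dots,z_n)$, the probability that $y\notin\Cn(x)$ given the sample. Strong validity says that $\E\,m(X,Y;Z_1,\dots,Z_n)\le\alpha$ for every consistent $P$. Any $[0,1]$-valued $m$ is the kernel of a procedure, for instance $\{y\mid m\le U\}$. The function $\bar m:=1-\ph$ is the average of $m(\cdot,\cdot\,;Z_I)$ over the tuples $I$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Part (a).}
Fix $z_i=(x_i,w_i)$ for $i\in[N+1]$, with each $w_i$ nonempty, and choose any $y_i\in w_i$. Let $\bar m_{-i}$ be $\bar m$ computed from the $N$ points other than the $i$th. The empirical distribution of the triples $(x_i,y_i,w_i)$ is consistent, and we can sample from it using i.i.d.\ uniform indices $J_1,\dots,J_{n+1}\in[N+1]$. These are distinct with probability $\pi_{n,N}$. Given that they are distinct, $J_{n+1}$ is uniform and $(J_1,\dots,J_n)$ is a uniform tuple of distinct indices other than $J_{n+1}$. Strong validity and $m\ge0$ give
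\[
\alpha\ge\frac{\pi_{n,N}}{N+1}\sum_{i=1}^{N+1}\bar m_{-i}(x_i,y_i).
\]
The procedure never sees the labels, so the functions $\bar m_{-i}$ do not depend on $y_1,\dots,y_{N+1}$. We may therefore take the supremum in each term separately:
\begin{equation}\label{eq:pointwise}
\frac1{N+1}\sum_{i=1}^{N+1}\sup_{y\in w_i}\bar m_{-i}(x_i,y)\le\frac\alpha{\pi_{n,N}}.
\end{equation}
This holds for every data set. For i.i.d.\ data from $P$, each summand has mean $\beta_N$.

\paragraph{Part (b).}
We may assume $\E\log|W|<\infty$. We use Finner's inequality~\cite{Finner}: if $Z_1,\dots,Z_N$ are independent, each $f_I\ge0$ in a finite family depends only on $Z_I$, and each index belongs to exactly $D$ of the tuples $I$, then $\E\prod_If_I^{1/D}\le\prod_I(\E f_I)^{1/D}$.

Fix $x$, a finite nonempty set $w$, and $t\ge0$, and put $\mu(x,w)=\max_{y\in w}(1-p_n(x,y))$. Each index belongs to a fraction $n/N$ of the ordered tuples of distinct indices. Take $f_I=\exp(t\,m(x,y;Z_I))$ and use $e^{tm}\le1+m(e^t-1)$ to obtain
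\[
\E\exp\Big(\frac{tN}n\bar m(x,y)\Big)\le\big(1+\mu(x,w)(e^t-1)\big)^{N/n}\qquad\text{for }y\in w.
\]
Summing over $y\in w$ and applying Jensen's inequality gives
\[
t\,\E\max_{y\in w}\bar m(x,y)\le\frac nN\log|w|+\log\big(1+\mu(x,w)(e^t-1)\big).
\]
Now integrate over $(X,W)$. We have $\E\mu(X,W)\le\alpha$ by~\eqref{eq:old}, which also follows from part (a). By concavity of the logarithm,
\[
t\beta_N-\log\big(1+\alpha(e^t-1)\big)\le\frac nN\E\log|W|.
\]
If $\beta_N>\alpha$, the supremum of the left side over $t\ge0$ is $\kl(\beta_N\|\alpha)$.

\paragraph{The bound~\eqref{eq:new}.}
Part (a) gives $\beta_N-\alpha\le\beta_N(1-\pi_{n,N})\le\frac{n(n+1)}{2(N+1)}\le n^2/N$. Part (b) and Pinsker's inequality $\kl(\beta\|\alpha)\ge2(\beta-\alpha)^2$ give the other term. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Both upper bounds follow from Theorem~\ref{thm:main}, so we prove the lower bounds.

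\subsubsection{Unrestricted weak sets}

Let $\cX=[M]$ with $M>N$, let $\cY$ be the family of $(N+1)$-element subsets of $[M]$, and let $\theta=\min\{1,\alpha/\pi_{n,N}\}$. Define
\[
m(x,y;z_1,\dots,z_n)=\theta\,\ind{x_1,\dots,x_n,x\text{ are distinct elements of }y}.
\]

To check validity, let $p$ be the law of $X$, indexed so that $p_1\ge\dots\ge p_M$. Let $f(x)=\min\{x,N+1\}$, and let $p'$ be the law of $f(X)$. Write $e_n$ for the $n$th elementary symmetric polynomial. The $N$ largest masses other than $p_x$ are those indexed by $[N+1]\setminus\{f(x)\}$, and $p'\ge p$ on $[N+1]$. So for $x\in y$,
\[
\E\,m(x,y;Z_1,\dots,Z_n)=\theta\,n!\,e_n\big((p_u)_{u\in y\setminus\{x\}}\big)
\le\theta\,n!\,e_n\big((p'_u)_{u\in[N+1]\setminus\{f(x)\}}\big),
\]
and the left side is zero for $x\notin y$. The right side does not involve $y$. Its average over $x\sim p$ is $\theta$ times the probability that $n+1$ independent draws from $p'$ are distinct. By Maclaurin's inequality this probability is largest when $p'$ is uniform on $[N+1]$, and it then equals $\pi_{n,N}$. The miscoverage is thus at most $\theta\pi_{n,N}\le\alpha$.

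Now let $X$ be uniform and $W\equiv\cY$. If $X_1,\dots,X_N,X$ are distinct, the label $y=\{X_1,\dots,X_N,X\}$ has $\bar m(X,y)=\theta$. Hence $\beta_N\to\theta$ as $M\to\infty$. This proves part (a).

\subsubsection{Weak sets of at most $L$ labels}

We need two elementary lemmas, and the following consequence of the Cauchy--Schwarz inequality: for bounded $V\ge0$ with $\E V>0$,
\begin{equation}\label{eq:second}
\E\min\{1,V\}\ge\E\frac V{1+V}\ge\frac{(\E V)^2}{\E V+\E V^2}.
\end{equation}

\begin{lemma}\label{lem:collision}
Let $T$ count the equal pairs among $j\ge2$ independent draws from a probability vector $p$, so that $\mu:=\E T=\binom j2\|p\|_2^2$. Then $\Var T\le\mu+(2\mu)^{3/2}$, and $6\,\E\min\{1,sT\}\ge\min\{1,s\mu\}$ for $s\in(0,1]$.
\end{lemma}

\begin{proof}
Disjoint pairs are independent, so $\Var T\le\mu+j(j-1)(j-2)\|p\|_3^3\le\mu+(2\mu)^{3/2}$. Since $2\mu^{3/2}\le\mu+\mu^2$, we get $\E T^2\le\frac52(\mu+\mu^2)$. Then~\eqref{eq:second} gives $\E\min\{1,sT\}\ge s\mu/(\frac72+\frac52s\mu)\ge\frac16\min\{1,s\mu\}$.
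\end{proof}

\begin{lemma}\label{lem:majority}
Let $\ell\le n$ be odd, and let $G$ be the sign of a sum of $\ell$ random signs.
\begin{itemize}
\item[(i)] If the signs are i.i.d.\ with mean $b$, then $|\E G|\le\sqrt n\,|b|$.
\item[(ii)] Suppose they are drawn without replacement from $N$ fixed signs with sum $R\ge0$. Mark $R$ of the positive signs, and let $J$ count the marked signs drawn. Then $\E G\ge\frac14\E\min\{1,J/\sqrt n\}$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), write $\ell=2j+1$. The function $b\mapsto\E G$ vanishes at zero and has derivative $\ell\binom{2j}j4^{-j}(1-b^2)^j$. This lies in $[0,\sqrt\ell]$, because $\binom{2j}j4^{-j}\le(2j+1)^{-1/2}$.

For (ii), condition on $J$, and let $D$ be the sum of the unmarked signs drawn. The unmarked population is balanced, so $D$ is symmetric and $\E D^2\le n$. As an affine function of a hypergeometric variable, $D$ is unimodal on its lattice $J+1+2\mathbb Z$. By symmetry and parity, $\E\sign(J+D)=\P(|D|<J)$, which is the mass of the $J$ most likely lattice points. By Chebyshev's inequality, the at most $3\sqrt n$ lattice points in $[-2\sqrt n,2\sqrt n]$ carry mass at least $3/4$. Hence $\P(|D|<J)\ge\frac34\min\{1,J/(3\sqrt n)\}\ge\frac14\min\{1,J/\sqrt n\}$.
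\end{proof}

\paragraph{Construction.}
Let $a\ge1$ be the largest power of two not exceeding $\min\{\log_2L,N/n\}$, and put $\tau=\sqrt{na/N}$. Then
\begin{equation}\label{eq:tau}
\tfrac12\min\{1,n\log L/N\}\le\tau^2\le1.
\end{equation}
Let $M$ be the power of two with $2^{24}N\le M<2^{25}N$. Let $h:[M]\to[a]$ have fibers of equal size, and let $H\in\{\pm1\}^{M\times M}$ be a Hadamard matrix, so that $\|Hv\|_2=\sqrt M\|v\|_2$. Take $\cX=[M]\times\{\pm1\}$ and $\cY=\{\pm1\}^a$. Note that $|\cY|\le L$.

Let $\ell\ge n/2$ be the largest odd integer not exceeding $n$. For training covariates $(u_i,\sigma_i)$, a test covariate $(u,\sigma)$ and a label $y$, put
\[
G=\sign\sum_{i=1}^\ell\sigma_iH_{u,u_i}\,y_{h(u_i)},
\]
and let $T$ count the equal pairs among $u_1,\dots,u_n,u$. Set
\[
\nu=\binom{n+1}2,\quad\theta=\min\Big\{1,\frac\nu{\sqrt{naM}}\Big\},\quad s=\frac{\theta\sqrt{naM}}\nu\le1,\quad\gamma=\frac{\min\{\alpha,1-\alpha\}}7.
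\]
The exclusion kernel is
\[
m=\alpha+\gamma\big(\theta G-6\min\{1,sT\}\big)\in[0,1].
\]

\paragraph{Validity.}
Fix a consistent $P$, and let $p$ be the law of $u_1$. For $k\in[a]$ define $v_k\in\mathbb R^M$ by $v_k(j)=\ind{h(j)=k}\,\E[\sigma_1\ind{u_1=j}]$, so that $\sum_k\|v_k\|_2^2\le\|p\|_2^2$. Given the test point, the summands of $G$ are i.i.d.\ signs with mean $\sum_ky_k(Hv_k)_u$. By Lemma~\ref{lem:majority}(i) and the Cauchy--Schwarz inequality,
\[
\E G\le\sqrt n\sum_k\sum_up_u|(Hv_k)_u|\le\sqrt{nM}\,\|p\|_2\sum_k\|v_k\|_2\le\sqrt{naM}\,\|p\|_2^2.
\]
Thus $\theta\,\E G\le\min\{1,s\nu\|p\|_2^2\}\le6\,\E\min\{1,sT\}$ by Lemma~\ref{lem:collision}, and so $\E m\le\alpha$.

\paragraph{Failure of containment.}
Let $X$ be uniform and $W\equiv\cY$. Given the test covariate, the pairs $(\sigma_iH_{u,u_i},h(u_i))$, $i\in[N]$, are i.i.d.\ uniform on $\{\pm1\}\times[a]$. Put
\[
S_k=\sum_{i=1}^N\sigma_iH_{u,u_i}\ind{h(u_i)=k},
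\]
and choose the label $y^\star$ with $y_k^\star S_k=|S_k|$ for each $k$. For this label, the $N$ signs from which $G$ is computed have sum $R=\sum_k|S_k|$.

We have $\E S_k^2=N/a\ge1$ and $\E S_k^4\le N/a+3(N/a)^2\le4(N/a)^2$. H\"older's inequality gives $\E|S_k|\ge(\E S_k^2)^{3/2}/(\E S_k^4)^{1/2}\ge\frac12\sqrt{N/a}$. Therefore $\E R\ge\frac12\sqrt{aN}$, while $\E R^2\le a\sum_k\E S_k^2=aN$.

Evaluate $G$ and $T$ at $y^\star$ and a random subsample $Z_I$. The count $J$ in Lemma~\ref{lem:majority}(ii) satisfies $\E[J\mid R]=\ell R/N$ and $\E[J^2\mid R]\le\ell R/N+(\ell R/N)^2$. So $V=J/\sqrt n$ has $\tau/4\le\E V\le\tau$ and $\E V^2\le\tau+\tau^2\le2\tau$. That lemma and~\eqref{eq:second} give $\E G\ge\tau/192$. On the other hand,
\[
6\,\E[sT]=6s\nu/M=6\theta\tau\sqrt{N/M}\le\theta\tau/384.
\]
It follows that $\beta_N\ge\E\,\bar m(X,y^\star)\ge\alpha+\gamma\theta\tau/384$. Finally,
\[
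\theta\tau=\min\Big\{\tau,\frac\nu{\sqrt{MN}}\Big\}\ge\min\Big\{\tau,\frac{n^2}{2^{14}N}\Big\}\ge2^{-14}\rho
\]
by~\eqref{eq:tau}. This proves part (b). \qed

\subsection{Proof of Theorem~\ref{thm:separation}}\label{app:separation}

In the construction, each observation falls in one of $M$ cells, and a label is revealed whenever one of its $k$ cells is hit. A collision test certifies from few observations that the cells are nearly uniform, so that any single candidate has probably been revealed. Revealing all candidates takes many more observations.

\paragraph{Parameters.}
Let $\lambda=\log(1/\alpha)$, $\eta=\delta/5$ and $\alpha'=\alpha^{1/(1-\eta)}<\alpha$. Choose an integer $d\ge3$ and a number $\varepsilon>0$ such that
\[
\log(d/2)\ge(1-\eta)\log(ed),\qquad\varepsilon(1+d/\eta)\le(\alpha-\alpha')/2.
\]
With a constant $c_1=c_1(\alpha,\delta)>0$ fixed in the analysis of the test below, set
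\[
k=\Big\lfloor\min\Big\{\frac{\log L}{\log(ed)},c_1n\Big\}\Big\rfloor,\quad
B=\Big\lfloor\frac{(1-\eta)^2n}{d\lambda}\Big\rfloor,\quad M=dkB,\quad R=\lceil N/\eta\rceil.
\]
Condition~\eqref{eq:range} forces $n\ge1/c$. By taking $c$ small and $L_0$ large we may therefore assume that $2/(n+1)\le(\alpha-\alpha')/2$, that $k\ge2/\eta$, and that $M-1\ge(1-\eta)^3nk/\lambda$. Rounding down in the definition of $k$ then loses at most a factor $1-\eta$. If also $c\le(1-\delta)c_1/\lambda$, we have
\begin{equation}\label{eq:M}
M\le\frac{c_1n^2}\lambda,\qquad(M-1)\log\frac d2\ge(1-\eta)^5\,\frac n\lambda\min\{\log L,c_1n\}\ge N.
\end{equation}

\paragraph{The distributions.}
Call $(b,t)\in[B]\times[dk]$ a \emph{cell} in \emph{block} $b$. Let $\cA$ be the family of $k$-element subsets of $[dk]$, and let $\Pi$ be the set of linear orders on $\cA$. Call the elements of $\cS=[B]\times[R]\times\cA$ \emph{slots}. The label space is the disjoint union $\cY=[K]\sqcup\Pi$, with $K$ so large that $|\cS|+|\Pi|\le\eta|\cY|$.

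For each injection $\phi:\cS\to[K]$, define $P_\phi$ by drawing $(b,r,t)$ uniformly from $[B]\times[R]\times[dk]$ and setting
\begin{align*}
X&=\Big(b,\ r,\ t,\ \big(\phi(b,r',A)\big)_{r'\in[R],\,A\ni t}\Big),\\
W&=\{\phi(b,r,A)\mid A\in\cA\}\cup\{\text{the order on $\cA$ induced by }A\mapsto\phi(b,r,A)\}.
\end{align*}
Let $Y$ be any element of $W$. Let $\cP=\{P_\phi\}$, and let $\cX$ be the set of all values that $X$ takes under these distributions. Since $\binom{dk}k<(ed)^k\le L$, we have $|W|\le L$.

The order included in $W$ tells us which label belongs to which slot. An observation from $P_\phi$ therefore carries exactly the following information: the triple $(b,r,t)$, and the values of $\phi$ on the slots $(b,r',A)$ with $r'=r$ or $t\in A$.

Call a collection of observations \emph{coherent} if all of them are possible under a single $P_\phi$. Partial injections from $\cS$ to $[K]$ have a common injective extension as soon as every two of them do. So an incoherent collection has an incoherent subcollection of at most two observations.

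\paragraph{The procedure and its size.}
Let $T$ count the pairs of training observations that share a cell. Say that the test \emph{accepts} if $T\le(1+2\varepsilon^2)\binom n2/M$. If the test accepts and the sample is coherent, $\Cn$ returns $\Pi$ together with all labels listed in $X_1,\dots,X_n$. Otherwise it returns $\cY$.

Let $p$ be the law of the cell and let $\mu=\E T$. By~\eqref{eq:M}, $\mu\ge\binom n2/M\ge\lambda/(4c_1)$. Call $p$ \emph{far} if its total variation distance from the uniform law exceeds $\varepsilon$; then $\|p\|_2^2\ge(1+4\varepsilon^2)/M$. Rejecting the uniform law, or accepting a far one, requires $|T-\mu|\ge2\varepsilon^2\mu/(1+4\varepsilon^2)$. By Lemma~\ref{lem:collision} and Chebyshev's inequality, either error has probability at most
\[
\Big(\frac{1+4\varepsilon^2}{2\varepsilon^2}\Big)^2\big(\mu^{-1}+2^{3/2}\mu^{-1/2}\big).
\]
We fix $c_1$ so small that this is at most $\min\{\eta,\alpha'\}$.

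Under $P_\phi$ the sample is coherent and $p$ is uniform. Hence $\E|\Cn(X)|\le|\cS|+|\Pi|+\eta|\cY|\le2\eta|\cY|$, which proves part (a).

\paragraph{Validity.}
Let $P$ be any consistent distribution on these spaces. Let $F$ be the event that $Z_1,\dots,Z_n$ are coherent but $Z_1,\dots,Z_{n+1}$ are not. In an incoherent collection, at most two observations have the property that removing them alone restores coherence. By exchangeability, $\P(F)\le2/(n+1)\le(\alpha-\alpha')/2$.

Suppose that $Y_{n+1}\notin\Cn(X_{n+1})$ and that $F$ does not occur. Then the test accepts, all $n+1$ observations are coherent, and $Y_{n+1}\in W_{n+1}\setminus\Pi$. So $Y_{n+1}$ is the label of a slot $(b_{n+1},r_{n+1},A)$, where $A$ is determined by the test triple alone. Moreover, no training cell lies in $\{b_{n+1}\}\times A$, because the covariate of such an observation would list $Y_{n+1}$.

If $p$ is far, this has probability at most $\alpha'$, since the test must accept. Otherwise, call a block $b$ \emph{bad} if
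\[
\sum_t\Big(\frac1M-p_{b,t}\Big)_+>\frac{\eta k}M=\frac\eta{dB}.
\]
The left sides sum to at most $\varepsilon$, so at most a fraction $\varepsilon d/\eta$ of the blocks are bad. Their mass under $p$ is at most $\varepsilon(1+d/\eta)\le(\alpha-\alpha')/2$. In any other block, every set of $k$ cells has mass at least $(1-\eta)/(dB)$. The training sample is independent of the test triple, so it misses such a set with probability at most
\[
\exp\Big(-\frac{(1-\eta)n}{dB}\Big)\le\exp\Big(-\frac\lambda{1-\eta}\Big)=\alpha'.
\]
In both cases the miscoverage is at most $\P(F)+(\alpha-\alpha')/2+\alpha'\le\alpha$.

\paragraph{The lower bound.}
Draw $\phi$ uniformly, and then $N+1$ observations from $P_\phi$. The triples $(b_i,r_i,t_i)$ are independent of $\phi$. Let $Q$ count the cells of block $b_{N+1}$ that the first $N$ observations do not hit. By~\eqref{eq:M},
\[
\E Q=dk(1-1/M)^N\ge dk\,e^{-N/(M-1)}\ge2k.
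\]
The indicators that two given cells are not hit are negatively correlated, so $\Var Q\le\E Q$ and $\P(Q\le k)\le4/\E Q\le\eta$. Also $r_{N+1}\in\{r_1,\dots,r_N\}$ with probability at most $N/R\le\eta$.

Outside these two events, use the triples to choose a set $A\in\cA$ of unhit cells in block $b_{N+1}$ with $t_{N+1}\notin A$. The slot $s=(b_{N+1},r_{N+1},A)$ has $\phi(s)\in W_{N+1}$, and none of $Z_1,\dots,Z_N,X_{N+1}$ involves it. Condition on the triples, on the randomization of $C$, and on $\phi$ at all other slots. Then $C(X_{N+1})$ is fixed, while $\phi(s)$ is uniform on $K-|\cS|+1\ge(1-\eta)|\cY|$ labels. Hence
\[
\P\big(W_{N+1}\subset C(X_{N+1})\big)\le2\eta+\frac{\E|C(X_{N+1})|}{(1-\eta)|\cY|}.
\]
It follows that $\E|C(X)|/|\cY|\ge\P(W\subset C(X))-3\eta$ on average over $\phi$, and therefore for some $\phi$. This proves part (b). \qed

\end{document}
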